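# How Large the Penalty Must Be in Strongly Convex Principal Component Pursuit: A Limit Law at the Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the least exact penalty parameter $\tau$ of strongly convex principal component pursuit blows up as random linear measurements of an $n\times n$ matrix $M=L_0+S_0$ are removed. We assume that $L_0$ is incoherent and of low rank, that $S_0$ has random support of small fixed density and random signs, and that all entries are bounded by a constant times the mean error size. Suppose that exactly $k$ more measurements can be removed without breaking the unregularized program. For $1\ll k\ll n^2$, the least exact parameter is $(1+o(1))\Lambda/k$, where $\Lambda$ is an explicit multiple of $\sqrt n\|S_0\|_1$. For bounded $k$, the ratios $\Lambda/\tau$ converge in law to a stationary renewal process with $\chi_1^2$ gaps. Hence the known sufficient value, of order $\sqrt n\|M\|_F$, costs $\Theta(n)$ measurements, and at the last measurement it is too small by a factor of order $n$.

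## 1. Introduction

Let $M=L_0+S_0\in\mathbb R^{n\times n}$, with $L_0$ of low rank and $S_0$ sparse. Candès, Li, Ma and Wright [4] showed that, for incoherent $L_0$ and randomly located errors, both terms are recovered by principal component pursuit (PCP):
$$
\text{minimize }\ \|L\|_*+\lambda\|S\|_1\quad\text{subject to }\ L+S=M,\qquad \lambda=1/\sqrt n. \tag{1}
$$
Ganesh, Min, Wright and Ma [7] allowed $p=O(n)$ random linear measurements to be lost. The strongly compressive case is treated in [16].

Adding a quadratic term of weight $1/(2\tau)$ makes the dual problem smooth. Dual gradient methods favor a small $\tau$, whereas exact recovery needs a large one. Friedlander and Tseng [6] gave a general criterion for such a regularization to be exact. Explicit sufficient values of $\tau$ were found by Zhang, Cai, Cheng and Zhu [18] for (1), and by Lai and Yin [11] for a single $\ell_1$ or nuclear norm. You, Wan and Liu [17] treated PCP with $O(n)$ lost measurements and obtained a sufficient value of order $\|M\|_F/\lambda$.

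That value does not depend on $p$. We ask how many measurements can be lost before it stops working, and what must replace it afterwards.

The closest earlier work on this question is by Bruer, Tropp, Cevher and Becker [3]. They proposed trading smoothing against sample size, and bounded the statistical dimensions of smoothed $\ell_1$ and nuclear norms. In our setting a statistical dimension locates a threshold only up to order $n$ measurements [1]. The Gaussian approximation of Goldstein, Nourdin and Peccati [8] describes fluctuations of that order for a single cone. We compare different values of $\tau$ on the same measurements, down to a single measurement. To our knowledge, neither the resulting lower bounds nor the limit law were known.

### 1.1. Basic problem formulations

For $0<\tau\le\infty$ and $\lambda=1/\sqrt n$, consider
$$
\begin{aligned}
\text{minimize }\ &\|L\|_*+\lambda\|S\|_1+\tfrac1{2\tau}\|L\|_F^2+\tfrac1{2\tau}\|S\|_F^2\\
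\text{subject to }\ &\mathcal P_Q(L+S)=\mathcal P_QM .
\end{aligned}\tag{2}
$$
We call (2) *exact* if $(L_0,S_0)$ is a minimizer. For finite $\tau$ the minimizer is unique. The case $\tau=\infty$ is PCP with reduced measurements.

The following assumptions are in force throughout. Here $C_r$ and $\rho_0$ are small numerical constants.

**(A1)** $L_0=U\Sigma V^*$ is deterministic, of rank $r\ge1$. The rows of $U$ and $V$ have squared norm at most $\mu r/n$, and $\|UV^*\|_\infty\le\sqrt{\mu r}/n$, where $\mu r\le C_rn/\log^2n$.

**(A2)** $(S_0)_{ij}=A_{ij}E_{ij}$, where the $A_{ij}>0$ are deterministic with average $\bar a$. The $E_{ij}$ are independent and equal $1,-1,0$ with probabilities $\rho/2,\rho/2,1-\rho$. The density $\rho\in(0,\rho_0)$ is fixed.

**(A3)** The ratio $K=\max(\|A\|_\infty,\|L_0\|_\infty)/\bar a$ satisfies $K^2(r+\sqrt n)=o(n)$.

Assumptions (A1) and (A2) are the model of [7, 17]. Assumption (A3) is additional. It follows from (A1) whenever $K=o(\log n)$.

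Let $G_1,G_2,\dots$ be independent standard Gaussian matrices, independent of $S_0$, and put
$$Q_p=\{G_1,\dots,G_p\}^\perp .$$
Then $Q_p^\perp$ is a uniformly random $p$-dimensional subspace. Our starting point is the following result, which is not used in the proofs.

**Theorem 1.1** ([17, Theorem 3.3]). *Assume (A1) and (A2), fix $C_p>0$, and let $p<C_pn$. With high probability, (2) with $Q=Q_p$ is exact if*
$$\tau\ge\bar\tau:=\frac{8\sqrt{15}}{3}\sqrt n\,\|M\|_F .$$

Let $p_*$ be the largest $p$ for which (2) is exact with $\tau=\infty$ and $Q=Q_p$. Define the critical parameters
$$\tau_k=\inf\{\tau>0:\ (2)\text{ is exact with }Q=Q_{p_*-k}\},\qquad 0\le k\le p_* .$$
They are nonincreasing in $k$. Let $\xi,\xi_1,\xi_2,\dots$ be independent standard normal variables, and let $\theta_*>0$ solve
$$\rho\,\theta_*=(1-\rho)\,\mathbb E(|\xi|-\theta_*)_+ .$$
Put
$$q_*=(1-\rho)\,\mathbb P(|\xi|\le\theta_*),\qquad \Lambda=2\theta_*^2\sqrt n\,\|S_0\|_1 .$$

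Our main result is Theorem 3.2. Under (A1)–(A3), it shows that $k\tau_k/\Lambda\to1$ in probability when $1\ll k\ll n^2/K^2$. For fixed $k$ it gives the convergence in law
$$\Lambda/\tau_k\ \Longrightarrow\ \zeta+\xi_1^2+\dots+\xi_k^2,$$
where $\zeta$ is independent of the $\xi_i$ and has density $\mathbb P(\xi^2>x)$ on $x>0$.

When $K$ is bounded, $\Lambda\asymp n\bar\tau$, and the result reads as follows.

| Spare measurements $k$ | Least exact $\tau$ | Status of $\bar\tau$ |
|---|---|---|
| $n\ll k\ll n^2$ | $(1+o(1))\Lambda/k$ | too large by a factor of order $k/n$ |
| $k\asymp n$ | $(1+o(1))\Lambda/k$ | of the optimal order |
| $1\ll k\ll n$ | $(1+o(1))\Lambda/k$ | too small by a factor of order $n/k$ |
| $k$ fixed | random, of order $n^{3/2}\Vert M\Vert_F$ | too small by a factor of order $n$ |

### 1.2. Contents and Notations

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise. Put $N=n^2$. When matrices are viewed as vectors in $\mathbb R^N$, the Euclidean norm is written $|\cdot|$. The symbol $\Omega$ denotes both the support of $S_0$ and the space of matrices supported there, and $T=\{UX^*+YV^*\}$. Scaling $M$ and $\tau$ together, we assume $\bar a=1$.

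Let $G$ be a standard Gaussian vector in $\mathbb R^N$, independent of everything else. For a nonempty compact set $D$, the Gaussian width is $w(D)=\mathbb E\max_{Y\in D}\langle G,Y\rangle\ge0$. If $D$ is also convex and $0\notin D$, put
$$\delta(D)=N-\mathbb E\operatorname{dist}^2(G,\operatorname{cone}D),\qquad h(D)=\max\{p:D\cap Q_p\ne\emptyset\}.$$
Thus $\delta(D)$ is the statistical dimension of the cone generated by $D$. The expectations are over $G$ only.

"With high probability" means with probability tending to one as $n\to\infty$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. Quantities that are undefined on an event of vanishing probability may be given any value there.

Section 2 collects known lemmas and proves two new ones. Section 3 derives the bounds on $\tau$, and Section 4 concludes.

## 2. Important Lemmas

For $s\in\mathbb R$, let $C_s$ be the compact convex set of matrices $Y$ such that
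$$
\mathcal P_\Omega Y=E+sS_0,\quad \|\mathcal P_{\Omega^\perp}Y\|_\infty\le1,\quad
\mathcal P_TY=\sqrt n\,UV^*+sL_0,\quad \|\mathcal P_{T^\perp}Y\|\le\sqrt n. \tag{3}
$$
The optimality conditions of (2), multiplied by $\sqrt n$, say that
$$
(2)\text{ is exact}\iff C_{\sqrt n/\tau}\cap Q\ne\emptyset. \tag{4}
$$
In particular $p_*=h(C_0)$. The graph $\{(s,Y):Y\in C_s\}$ is closed and convex, so the values of $s$ for which $C_s$ meets $Q$ form an interval. Hence, with $Q=Q_{p_*-k}$, the program is exact for every $\tau>\tau_k$.

We first list the known results that we use. Until the end of the proof of Lemma 2.5, $C$ denotes a numerical constant.

**Lemma 2.1** ([4, Theorem 2.6 and Lemma 3.1]). *Let $Z\in T$ be fixed, let $0<\epsilon<1$, and let $\Gamma\sim\mathrm{Ber}(q)$ with $q\ge C\epsilon^{-2}\mu r\log n/n$. With probability $1-O(n^{-10})$,*
$$\|\mathcal P_T-q^{-1}\mathcal P_T\mathcal P_\Gamma\mathcal P_T\|\le\epsilon,\qquad
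\|Z-q^{-1}\mathcal P_T\mathcal P_\Gamma Z\|_\infty\le\epsilon\|Z\|_\infty .$$

Call a random matrix $X$ *$\sigma$-subgaussian* if $\mathbb Ee^{\langle H,X\rangle}\le e^{\sigma^2\|H\|_F^2/2}$ for all $H$. This holds if the entries are independent, centered and bounded by $\sigma$. A linear image $\mathcal BX$ of such a matrix is $\sigma\|\mathcal B\|$-subgaussian. The usual net argument gives the next lemma.

**Lemma 2.2** (see [15, Section 4.4]). *If $X$ is $\sigma$-subgaussian, then $\|X\|\le C\sigma\sqrt n$ and $\|\mathcal P_TX\|_F\le C\sigma\sqrt{nr}$ with probability $1-O(e^{-n})$.*

**Lemma 2.3.**

(a) ([1, Theorem I]) *For a nonempty compact convex set $D$ with $0\notin D$, and $a>0$,*
$$\mathbb P\big(|h(D)-\delta(D)|>an+1\big)\le8e^{-a^2/8}.$$

(b) (Gordon [9]) *For a nonempty closed subset $\Theta$ of the unit sphere,*
$$\mathbb P(Q_p\cap\Theta\ne\emptyset)\le\exp\big(-\tfrac12(\sqrt p-1-w(\Theta))_+^2\big).$$

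(c) (Two-sided Chevet inequality [15, Section 11.2]) *Let $W$ be a nonempty compact subset of $\{|z|\le d\}$, and let $B$ be a $k\times N$ standard Gaussian matrix. Then*
$$\mathbb E\sup_{|u|=1}\Big|\max_{z\in W}\langle u,Bz\rangle-w(W)\Big|\le Cd\sqrt k .$$

**Lemma 2.4** (Renewal theory; see [2, Chapter V]). *Let $R_k=\xi_1^2+\dots+\xi_k^2$ and $\nu(a)=\max\{k\ge0:R_k\le a\}$.*

(a) *Uniformly over deterministic $0\le a\le b$, we have $\nu(b)-\nu(a)=b-a+O_P(1+\sqrt{b-a})$.*

(b) *For fixed $\epsilon>0$ and $a\to\infty$, the probability that some $R_k$ lies within $\epsilon$ of $a$ is at most $2\epsilon+o(1)$.*

(c) *As $a\to\infty$, the sequence $(a-R_{\nu(a)-k})_{k\ge0}$ converges to $(\zeta+\xi_1^2+\dots+\xi_k^2)_{k\ge0}$ in finite-dimensional distributions.*

Part (a) follows from Chebyshev's inequality and the boundedness of the mean overshoot. Parts (b) and (c) follow from Blackwell's theorem and the key renewal theorem.

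Our first new lemma says that the last two constraints in (3) barely change the distance from $G$. For $\theta>0$, define
$$
\phi(\theta,u)=\operatorname{dist}^2(G,\theta C_{u/\theta}),\qquad
\phi_0(\theta,u)=\|\mathcal P_\Omega G-\theta E-uS_0\|_F^2+\sum_{(i,j)\notin\Omega}(|G_{ij}|-\theta)_+^2 ,
$$
where the distance to the empty set is $\infty$. The function $\phi$ is jointly convex, because the condition $Y\in\theta C_{u/\theta}$ is convex in $(\theta,u,Y)$. Keeping only the first two constraints gives $\phi_0$, so $\phi_0\le\phi$.

**Lemma 2.5.** *There is a numerical constant $c_1\in(0,1/2]$ with the following property. Let $0<u_0\le c_1/K$ be deterministic, and let $J=[0.9\theta_*,1.1\theta_*]$. With high probability:*

(a) *$\phi(\theta,u)\le\phi_0(\theta,u)+C(\theta_*^2nr+u_0^2K^2N)$ for all $\theta\in J$ and $|u|\le u_0$;*

(b) *$T\cap\Omega=\{0\}$, and some point of $C_0$ satisfies both inequalities in (3) strictly.*

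The construction combines the random-sign argument of [4] with Gross's golfing scheme [10], using unequal batches as in Li [12]. We place all corrections on entries where they cost nothing to first order.

*Proof.* Let
$$\Gamma=\{(i,j)\notin\Omega:|G_{ij}|\le\theta_*/2\}.$$
Then $\Gamma\sim\mathrm{Ber}(1-\beta)$ for some $\beta=\beta(\rho)>0$. As $\rho\to0$ we have $\theta_*\to\infty$ and $\beta\to0$, so we may assume $\theta_*\ge1$ and $\beta\le1/8$.

Lemma 2.1 with $\epsilon=\beta$ gives $\|\mathcal P_{\Gamma^\perp}\mathcal P_T\|^2\le2\beta$. In particular $T\cap\Omega=\{0\}$. Define
$$\mathcal B=\mathcal P_\Gamma\mathcal P_T(\mathcal P_T\mathcal P_\Gamma\mathcal P_T)^{-1}\mathcal P_T,$$
with the inverse taken on $T$. Since $\mathcal P_{T^\perp}\mathcal P_\Gamma\mathcal P_T=-\mathcal P_{T^\perp}\mathcal P_{\Gamma^\perp}\mathcal P_T$ and $\|\mathcal P_Te_ie_j^*\|_F^2\le2\mu r/n$,
$$
\mathcal P_T\mathcal B=\mathcal P_T,\quad \|\mathcal B\|\le2,\quad \|\mathcal P_{T^\perp}\mathcal B\|\le3\sqrt\beta,\quad \|\mathcal B^*e_ie_j^*\|_F\le3\sqrt{\mu r/n}. \tag{5}
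$$
Fix $\theta\in J$ and $|u|\le u_0$. The estimates in steps A and B hold with probability $1-O(n^{-9})$.

**A. Correcting the random part.** Let $X$ equal $\theta E+uS_0$ on $\Omega$. Off $\Omega$, let $X$ be $G$ clipped to $[-\theta,\theta]$. Then $\|G-X\|_F^2=\phi_0(\theta,u)$, and $X=G$ on $\Gamma$.

The entries of $X/\theta_*$ are independent, symmetric and bounded by $2$. Their variances are at most $4\rho+\theta_*^{-2}$, so their subgaussian parameter tends to zero with $\rho$. For small $\rho_0$, Lemma 2.2 gives $\|X\|\le\theta_*\sqrt n/4$.

Now condition on $\Omega$ and on all $|G_{ij}|$. This fixes $\mathcal B$, while the signs of $X$ remain independent and symmetric. Lemma 2.2, Hoeffding's inequality and (5) give
$$
\|\mathcal BX\|_F\le C\theta_*\sqrt{nr},\quad
\|\mathcal P_{T^\perp}\mathcal BX\|\le C\theta_*\sqrt{\beta n},\quad
\|\mathcal BX\|_\infty\le C\theta_*\sqrt{\frac{\mu r\log n}{n}}=o(1). \tag{6}
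$$

**B. Correcting the deterministic part.** Let $Z=\theta\sqrt nUV^*+uL_0$, so that $\|Z\|_\infty\le c_1+o(1)$. Put $m=\lceil\log_2n\rceil+2$.

Write $\Gamma$ as a union of independent sets $\Gamma_k\sim\mathrm{Ber}(q_k)$, $1\le k\le m$. Take $q_1=q_2=1/2$ and $q_3=\dots=q_m$, with $(1-q_3)^{m-2}=4\beta$. Then $q_3\ge1/(2m)$. Set $Z_0=Z$ and
$$Z_k=Z_{k-1}-q_k^{-1}\mathcal P_T\mathcal P_{\Gamma_k}Z_{k-1},\qquad
\Delta=\sum_{k=1}^mq_k^{-1}\mathcal P_{\Gamma_k}Z_{k-1}+\mathcal BZ_m .$$
The matrix $\Delta$ is supported on $\Gamma$, and $\mathcal P_T\Delta=Z$.

For small $C_r$, Lemma 2.1 applies with $\epsilon=1/(2\sqrt{\log n})$ in the first two rounds and with $\epsilon=1/2$ afterwards. So for $k\ge2$, the matrix $Z_k$ is smaller than $Z$ by a factor $2^{-k}/\log n$ in both $\|\cdot\|_F$ and $\|\cdot\|_\infty$. Consequently
$$\sum_kq_k^{-1}\|Z_{k-1}\|_\diamond\le C\|Z\|_\diamond\quad(\diamond=F,\infty),\qquad \|Z_m\|_F\le\|Z\|_\infty .$$

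The $k$th summand of $\Delta$ has the same projection on $T^\perp$ as $(q_k^{-1}\mathcal P_{\Gamma_k}-\mathcal I)Z_{k-1}$. Given the earlier rounds, the latter matrix is $q_k^{-1}\|Z_{k-1}\|_\infty$-subgaussian. By Lemma 2.2,
$$
\|\Delta\|_F\le C\|Z\|_F,\qquad \|\Delta\|_\infty\le C\|Z\|_\infty,\qquad \|\mathcal P_{T^\perp}\Delta\|\le C\sqrt n\|Z\|_\infty. \tag{7}
$$

**C. Checking the certificate.** Put $Y=X-\mathcal BX+\Delta$. Then $\mathcal P_TY=Z$, and $Y=X$ off $\Gamma$. For small $c_1$ and $\rho_0$, (6) and (7) give
$$
\|\mathcal P_\Gamma Y\|_\infty\le\tfrac12\theta_*+Cc_1+o(1)<\theta,
$$
$$
\|\mathcal P_{T^\perp}Y\|\le\theta_*\sqrt n\big(\tfrac14+C\sqrt\beta+Cc_1+o(1)\big)<\theta\sqrt n .
$$
Thus $Y\in\theta C_{u/\theta}$. The matrices $G-X$ and $Y-X$ have disjoint supports, so
$$\phi(\theta,u)\le\phi_0(\theta,u)+\|Y-X\|_F^2\le\phi_0(\theta,u)+C(\theta_*^2nr+u_0^2K^2N).$$

By a union bound, this holds for $u=\pm u_0$ and all $\theta$ in a grid of $J$ with mesh at most $1/n$. Convexity of $\phi$ extends it to the whole rectangle. Indeed, linear interpolation of $\phi_0$ costs at most $1$ in the variable $\theta$, because $\partial_\theta^2\phi_0\le2N$, and at most $u_0^2K^2N$ in the variable $u$. This proves (a).

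For (b), repeat the construction with $\theta=\theta_*$, $u=0$ and $X=\theta_*E$. The spectral inequality is again strict, and now $\|\mathcal P_{\Omega^\perp}Y\|_\infty=o(1)$. ∎

The main lemma concerns a general convex family. It turns an estimate at a scale near $n^{3/2}$ into a limit law at scale $1$.

**Lemma 2.6.** *For each $n$, let $(D_x)_{x\in\mathbb R}$ be a deterministic family of subsets of $\mathbb R^N$ with closed convex graph. Put $\ell_0=n^{3/2}/\log n$ and $D=\bigcup_{|x|\le\ell_0}D_x$. Suppose that $D_{\pm\ell_0}\neq\emptyset$ and that, for a constant $c>0$:*

(i) *there are a unit vector $e$ and a number $b>0$ such that $|\langle e,Y\rangle-b|\le b/\sqrt n$ and $|Y|\le b/c$ for all $Y\in D$;*

(ii) *$\delta(D_0)\ge cN$, $\ \delta(D)\le\delta(D_0)+2\ell_0$, and $\ \delta(D_{\pm\ell_0})=\delta(D_0)\mp(1+o(1))\ell_0$.*

*Write $P(x)=h(D_x)$ and $x_k=\sup\{x:D_x\cap Q_{P(0)-k}\neq\emptyset\}$. Then:*

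(a) *$P(0)-P(x)=(1+o_P(1))x$ for every deterministic sequence $x\to\infty$ with $x\le\ell_0$;*

(b) *$(x_k)_{k\ge0}$ converges to $(\zeta+\xi_1^2+\dots+\xi_k^2)_{k\ge0}$ in finite-dimensional distributions.*

*Proof.* **A. Sections near the threshold have small diameter.** Put $t_0=\lfloor\delta(D_0)-n^{3/2}\rfloor$. By Lemma 2.3(a), $D\cap Q_{t_0}$ is nonempty with high probability.

Let $\pi$ be the projection of $G$ onto $\operatorname{cone}D$, so that $\mathbb E|\pi|^2=\delta(D)$. Set
$$m=\mathbb E|\pi|,\qquad \alpha=\mathbb E\langle e,\pi\rangle/m,\qquad z=\langle e,\pi\rangle-m\alpha .$$
The projection is $1$-Lipschitz. The Gaussian Poincaré inequality therefore gives $\mathbb Ez^2\le1$ and $m^2\le\delta(D)\le m^2+1$. By (ii), $m\asymp n$ and $m-\sqrt{t_0}=O(\sqrt n)$.

Let $\eta=n^{-1/4}\log n$, and let $\Theta$ be the set of unit vectors $y\in\operatorname{cone}D$ with $|\langle e,y\rangle-\alpha|\ge\eta$. For $y\in\Theta$,
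$$|\pi-my|^2\ge\big(z+m(\alpha-\langle e,y\rangle)\big)^2\ge\tfrac12m^2\eta^2-z^2 .$$
Since $G-\pi$ lies in the polar cone,
$$2m\langle G,y\rangle\le2m\langle\pi,y\rangle\le|\pi|^2+m^2+z^2-\tfrac12m^2\eta^2 .$$
If $\Theta$ is nonempty, it follows that $w(\Theta)\le m+1/m-m\eta^2/4$, and so $\sqrt{t_0}-w(\Theta)\to\infty$. By Lemma 2.3(b), $Q_{t_0}$ misses $\Theta$ with high probability.

On that event, $\langle e,Y\rangle/|Y|$ is within $\eta$ of $\alpha$ for every $Y\in D\cap Q_{t_0}$. By (i), this ratio is at least $c/2$, and its numerator is $(1+O(n^{-1/2}))b$. So the norms of all these points agree up to a factor $1+O(\eta)$.

Let $Y_0$ be the point of least norm in $D\cap Q_{t_0}$. By convexity, $|Y-Y_0|^2\le|Y|^2-|Y_0|^2$ on this set. Hence, with high probability,
$$
|Y-Y_0|\le d\,|Y_0|\quad\text{for all }Y\in D\cap Q_{t_0},\qquad d=n^{-1/8}\log n. \tag{8}
$$
We work on this event, which depends only on $G_1,\dots,G_{t_0}$. Put $y_0=Y_0/|Y_0|$.

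**B. One random walk governs all the sets.** Let $t\ge t_0$ be a bounded stopping time for the sequence $(G_i)$, and condition on $G_1,\dots,G_t$. For $|x|\le\ell_0$ with $D_x\cap Q_t\ne\emptyset$, put
$$W_x=\big((D_x\cap Q_t)-Y_0\big)/|Y_0|,\qquad v(x)=w(W_x)^2 .$$
The family has convex graph, so $\sqrt{v(x)}$ is concave in $x$.

Let $B_k$ be the matrix with rows $G_{t+1},\dots,G_{t+k}$, and put $R_k=|B_ky_0|^2$. This is the walk of Lemma 2.4. It is independent of the past and does not depend on $x$.

We have $P(x)\ge t+k$ if and only if $0\in B_ky_0+B_kW_x$. By separation, this is equivalent to
$$
\min_{|u|=1}\Big[\langle u,B_ky_0\rangle+\max_{z\in W_x}\langle u,B_kz\rangle\Big]\ge0. \tag{9}
$$

Fix $x$. By (8), the supremum in Lemma 2.3(c) is $d$-Lipschitz in $B_k$. By Gaussian concentration, it is at most $d\sqrt k\log n$ for all $k\ge1$, except with probability $\sum_ke^{-k(\log n-C)^2/2}=o(1)$. Also, $\inf_{k\ge1}R_k/k>0$ almost surely, so with high probability $\sqrt k\le\sqrt{R_k}\log n$ for all $k$.

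On these events, the left side of (9) equals $\sqrt{v(x)}-(1+\epsilon_k)\sqrt{R_k}$, where $|\epsilon_k|\le d\log^2n$. Put $\gamma=n^{-1/9}$, so that $d\log^2n=o(\gamma)$. We obtain
$$
\nu\big((1-\gamma)v(x)\big)\le P(x)-t\le\nu\big((1+\gamma)v(x)\big). \tag{10}
$$
The conditional probability that (10) fails is $o(1)$, uniformly in $x$ and in the past. Lemma 2.4(a) now gives
$$
P(x)-t=v(x)+O_P\Big(1+\gamma v(x)+\sqrt{v(x)}\Big). \tag{11}
$$
If also $D_0\cap Q_t\ne\emptyset$, then, because the same walk serves for $x$ and for $0$,
$$
P(x)-P(0)=v(x)-v(0)+O_P\Big(1+\gamma v(x)+\gamma v(0)+\sqrt{|v(x)-v(0)|}\Big). \tag{12}
$$

**C. Passing to smaller scales.** For $0\le i\le28$, put $j_i=n^{(30-i)/20}$ and $\ell_i=j_i/\log n$. We construct bounded stopping times $t_i\ge t_0$ such that
$$
P(0)-t_i=(1+o_P(1))j_i,\qquad P(\pm\ell_i)-P(0)=\mp(1+o_P(1))\ell_i. \tag{13}
$$
For $i=0$, this follows from (ii) and Lemma 2.3(a).

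Assume (13) for some $i$, and apply step B with $t=t_i$. With high probability $P(\pm\ell_i)\ge t_i$, so $v$ is defined on all of $[-\ell_i,\ell_i]$.

By (11), each of $v(0)$ and $v(\pm\ell_i)$ is $(1+o_P(1))j_i$. Since $1+\gamma j_i=o(\ell_i)$, equation (12) gives $v(\pm\ell_i)-v(0)=\mp(1+o_P(1))\ell_i$. Therefore
$$\frac{\sqrt{v(x)}-\sqrt{v(0)}}{x}=-\frac{1+o_P(1)}{2\sqrt{j_i}}$$
at both endpoints $x=\pm\ell_i$. By concavity, the left side is monotone in $x$. So the estimate holds uniformly for $0<|x|\le\ell_i$, and hence
$$
v(x)-v(0)=-(1+o_P(1))\,x\qquad\text{uniformly for }|x|\le\ell_i. \tag{14}
$$
Substituting (14) into (12), we get for deterministic $x$
$$
P(x)-P(0)=-(1+o_P(1))\,x\qquad\text{if }\ 1+\gamma j_i\ll|x|\le\ell_i. \tag{15}
$$

Let $i<28$. The range in (15) includes $x=\pm\ell_{i+1}$. Define
$$t_{i+1}=t_i+\lfloor(v(0)-j_{i+1})_+\rfloor,$$
with $t_{i+1}=t_i$ if $v(0)$ is undefined. Its value is known at time $t_i$, so it is a stopping time. By (11),
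$$P(0)-t_{i+1}=j_{i+1}+O_P\big(\gamma j_i+\sqrt{j_i}\big).$$
The error is $o_P(j_{i+1})$, because $j_{i+1}=n^{-1/20}j_i$ and $j_i\ge n^{3/20}$. This completes the induction.

At the last scale, $\gamma j_{28}=n^{-1/90}\to0$. So (15) covers $1\ll x\le\ell_{28}$ as well as each range $\ell_{i+1}\le x\le\ell_i$. There are finitely many ranges, and (a) follows.

**D. The limit law.** Take $t=t_{28}$ and $a=v(0)$. Then $a\to\infty$ in probability, and $a$ is independent of the walk. For fixed $x\ge0$, (14) gives $(1\pm\gamma)v(x)=a-x+o_P(1)$. By (10) and Lemma 2.4(b), with high probability
$$P(x)-t=\nu(a-x).$$
So for fixed $x>0$ and $k$, with high probability,
$$x_k\ge x\iff P(x)\ge P(0)-k\iff\nu(a-x)\ge\nu(a)-k\iff a-R_{\nu(a)-k}\ge x .$$
These equivalences hold simultaneously for any finite list of pairs $(k,x)$. Lemma 2.4(c) now proves (b). ∎

## 3. Bounding parameter $\tau$

We first compute how the statistical dimension of the certificate cone varies with $s$. We then obtain the law of the critical parameters, and finally a statement for a prescribed number of measurements. From now on, constants may depend on $\rho$. Put $\kappa=2\rho\theta_*^2$.

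**Theorem 3.1.** *Assume (A1)–(A3), and let $s_0$ be deterministic with $n^{-1}\ll s_0\ll K^{-2}$. With high probability $C_{\pm s_0}\ne\emptyset$. Moreover $\delta(C_0)=(q_*+o_P(1))N$, and*
$$
\delta(C_{\pm s_0})=\delta(C_0)\mp(\kappa+o_P(1))Ns_0,\qquad
\delta\Big(\bigcup_{|s|\le s_0}C_s\Big)=\delta(C_0)+(\kappa+o_P(1))Ns_0 .
$$

*Proof.* Take $u_0=K^{-1}\sqrt{s_0+r/n}$. By (A3),
$$s_0+r/n\ll u_0\ll K^{-2}.$$
Lemma 2.5 gives $\phi=\phi_0+o_P(u_0N)$ uniformly on $J\times[-u_0,u_0]$. In particular, $C_{\pm s_0}$ are nonempty with high probability.

Expanding the square,
$$\phi_0(\theta,u)-\phi_0(\theta,0)=2u\theta\|S_0\|_1-2u\langle G,S_0\rangle+u^2\|S_0\|_F^2 .$$
Here $\|S_0\|_1=\rho N+O_P(Kn)$, $\langle G,S_0\rangle=O_P(Kn)$ and $\|S_0\|_F^2\le K^2N$. So for $u=\pm u_0$, uniformly in $\theta\in J$,
$$
\phi(\theta,u)-\phi(\theta,0)=(2\rho\theta+o_P(1))Nu. \tag{16}
$$
Difference quotients of a convex function are monotone, so (16) holds uniformly for all $|u|\le u_0$.

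By the law of large numbers and convexity, $\phi_0(\theta,0)/N$ converges in probability, uniformly on $J$, to
$$\psi(\theta)=\rho(1+\theta^2)+(1-\rho)\,\mathbb E(|\xi|-\theta)_+^2 .$$
Hence $\phi(\theta,u)/N=\psi(\theta)+o_P(1)$ uniformly on the rectangle. The function $\psi$ is strictly convex, and its minimizer is $\theta_*$. Gaussian integration by parts gives
$$\mathbb E(|\xi|-\theta)_+^2=\mathbb P(|\xi|>\theta)-\theta\,\mathbb E(|\xi|-\theta)_+,$$
so $\psi(\theta_*)=1-q_*$.

Let
$$F(s)=\operatorname{dist}^2(G,\operatorname{cone}C_s)=\inf_{\theta>0}\phi(\theta,\theta s).$$
The function being minimized is convex in $\theta$. It therefore has a minimizer $\theta_s=\theta_*+o_P(1)$, uniformly for $|s|\le s_0$, and $F(0)=(1-q_*+o_P(1))N$. Moreover,
$$\phi(\theta_s,\theta_ss)-\phi(\theta_s,0)\le F(s)-F(0)\le\phi(\theta_0,\theta_0s)-\phi(\theta_0,0).$$
By (16), $F(s)-F(0)=(\kappa+o_P(1))Ns$ uniformly for $|s|\le s_0$.

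The squared distance from $G$ to the cone over the union is $\min_{|s|\le s_0}F(s)$. Given $S_0$, the squared distance from $G$ to any of these cones has mean $N-\delta$. Its variance is at most $4N$, by the Poincaré inequality. Replacing squared distances by their means therefore costs $O_P(n)=o_P(Ns_0)$, which proves the theorem. ∎

The function $\psi$ is the one that describes the usual $\ell_1$ phase transition [1, 5, 14]. We can now prove the main result.

**Theorem 3.2.** *Assume (A1)–(A3), and let $\Lambda=2\theta_*^2\sqrt n\|S_0\|_1$.*

(a) *$p_*/n^2\to q_*$ in probability. With high probability, $(L_0,S_0)$ is the unique solution of (2) with $\tau=\infty$ and $Q=Q_p$ for every $p\le p_*$.*

(b) *If $k$ is deterministic, $k\to\infty$ and $kK^2=o(n^2)$, then*
$$\tau_k=(1+o_P(1))\,\Lambda/k .$$

(c) *In finite-dimensional distributions,*
$$\big(\Lambda/\tau_k\big)_{k\ge0}\ \Longrightarrow\ \big(\zeta+\xi_1^2+\dots+\xi_k^2\big)_{k\ge0}.$$
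*In particular, $\mathbb P(\tau_0>\Lambda/x)\to\mathbb E\min(\xi^2,x)$ for every $x>0$.*

*Proof.* The limit in (a) follows from Theorem 3.1 and Lemma 2.3(a).

For uniqueness we use [7, Lemma 1]. It says that $(L_0,S_0)$ is the unique solution if the sum $Q^\perp+T+\Omega$ is direct and $Q$ contains a point of $C_0$ at which both inequalities in (3) are strict.

Condition on an $S_0$ for which Lemma 2.5(b) holds. This settles $p=0$. Put $\Pi=T\oplus\Omega$. Then $C_0=a+W$, with $0\ne a\in\Pi$ and $W\subset\Pi^\perp$. The interior of $W$ in $\Pi^\perp$ is nonempty and corresponds exactly to the strict points.

For $p\ge1$, let $B$ have rows $G_1,\dots,G_p$. Then $p\le p_*$ means that $-Ba\in BW$. The vector $Ba$ has a density and is independent of $B|_{\Pi^\perp}$. So almost surely $-Ba$ is not on the boundary of the convex set $BW$, and for $p\le p_*$ it is an interior point. This has two consequences. First, $B$ maps $\Pi^\perp$ onto $\mathbb R^p$, so $Q_p^\perp\cap\Pi=\{0\}$. Second, $-Ba\in B(\operatorname{int}W)$, so $Q_p$ contains a strict point. This proves (a).

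For (b) and (c), put $D_x=C_{x/(\kappa N)}$ and $s_0=\ell_0/(\kappa N)$. By (A3), $n^{-1}\ll s_0\ll K^{-2}$. Theorem 3.1 then gives hypothesis (ii) of Lemma 2.6, in probability.

For $Y\in C_s$ with $|s|\le s_0$,
$$\langle E,Y\rangle=|\Omega|+s\|S_0\|_1,\qquad \|Y\|_F\le(1+s_0K)n\le2n .$$
Since $s_0=o(n^{-1/2})$, hypothesis (i) holds with high probability, with $b=\sqrt{|\Omega|}$ and $e=E/b$.

Every subsequence has a further subsequence along which these hypotheses hold almost surely for all large $n$. We may therefore apply Lemma 2.6 conditionally on $S_0$. Its conclusions hold unconditionally, by bounded convergence.

By (4), $x_k=\kappa n^{5/2}/\tau_k$. Also $\Lambda=(1+o_P(1))\kappa n^{5/2}$. So Lemma 2.6(b) gives (c). The last formula in (c) is the distribution function of $\zeta$.

Finally, for deterministic $x$,
$$
P(0)-P(x)=(1+o_P(1))x\qquad\text{if }\ 1\ll x\ll N/K^2. \tag{17}
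$$
For $x\le\ell_0$ this is Lemma 2.6(a). For $x\ge\ell_0$ it follows from Theorem 3.1 and Lemma 2.3(a). Taking $x=(1\pm\epsilon)k$ in (17) shows that $(1-\epsilon)k\le x_k\le(1+\epsilon)k$ with high probability. This proves (b). ∎

To compare with Theorem 1.1, let $K$ be bounded. Then $\|M\|_F\le2Kn$, and
$$\|M\|_F^2\ge\|S_0\|_1^2/N+2\langle L_0,S_0\rangle=(\rho^2+o_P(1))N .$$
So with high probability $\|M\|_F\asymp n$ and $\Lambda\asymp n\bar\tau$. Theorem 3.2(b) and the monotonicity of $\tau_k$ give constants $0<c<C$ such that each of the following holds with high probability.

- The value $\bar\tau$ is exact for every $p\le p_*-Cn$.
- It fails for every $p$ with $p_*-cn\le p\le p_*$, although PCP recovers $(L_0,S_0)$ uniquely there.
- For fixed $\epsilon>0$ and any $\omega\to\infty$, the value $\omega\|M\|_F/\sqrt n$ is exact for every $p\le(q_*-\epsilon)n^2$.

The index $p_*$ depends on the measurements. The last theorem shows that the order of $\bar\tau$ is also critical when $p$ is chosen before they are drawn. Let $\pi_p(\tau)$ be the probability, given $S_0$, that (2) is exact with $Q=Q_p$. The largest loss caused by the quadratic term is
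$$\mathcal L(\tau)=\max_{0\le p\le N}\big[\pi_p(\infty)-\pi_p(\tau)\big].$$

**Theorem 3.3.** *Assume (A1) and (A2), with $K$ bounded. Let $\tau=\omega\|M\|_F/\lambda$, where $\omega>0$ is deterministic.*

(a) *If $\omega\to0$, then $\mathcal L(\tau)\to1$ in probability.*

(b) *If $\omega$ is fixed, there is $c_\omega>0$ such that $\mathcal L(\tau)\ge c_\omega$ with high probability.*

(c) *With high probability, $\mathcal L(\tau)\le C/\omega$.*

*The constants may depend on $\rho$ and on the bound for $K$. In particular, $\mathcal L(\tau)\to0$ in probability if and only if $\omega\to\infty$.*

*Proof.* With high probability, $x=\kappa n^{5/2}/\tau$ is at least $cn/\omega$. For (a) and (b), let
$$k=\lfloor\tfrac12\min(cn/\omega,\ell_0)\rfloor .$$
By (17), $P(2k)\le p_*-k$ with high probability. The values $x'$ for which $D_{x'}$ meets $Q_{p_*-k+1}$ then form an interval that contains $0$ but not $2k$. Since $x\ge2k$, the program fails for all $p>p_*-k$. Hence, uniformly in $p$,
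$$\pi_p(\infty)-\pi_p(\tau)\ge\mathbb P(p\le p_*<p+k\mid S_0)-o_P(1).$$

By Lemma 2.3(a), $p_*=\delta(C_0)+O_P(n)$ given $S_0$. In case (a) we have $k\gg n$, and we take $p=\lfloor\delta(C_0)-k/2\rfloor$. In case (b) we have $k\asymp n$. An interval of length $Cn$ contains $p_*$ with conditional probability at least $1/2$. It is covered by a bounded number of intervals $[p,p+k)$, and one of them has probability bounded below.

For (c), apply Lemma 2.5(a) with $u_0=c_1/K$. With high probability $C_{s_1}\ne\emptyset$, where $s_1=c_1/(K\theta_*)$. Choose $Y_1\in C_{s_1}$ depending only on $S_0$. Then $\|Y_1\|_F\le2n$.

Put $s=\sqrt n/\tau$ and $\epsilon=s/s_1\le C/(n\omega)$. We may assume $\omega\ge1$, since otherwise the claim is trivial. Define
$$\mathcal AY=Y+\frac{\epsilon}{1-\epsilon}\,\frac{\langle E,Y\rangle}{|\Omega|}\,Y_1 .$$
For $Y\in C_0$, convexity gives $(1-\epsilon)\mathcal AY=(1-\epsilon)Y+\epsilon Y_1\in C_s$. Therefore
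$$\pi_p(\tau)\ge\mathbb P\big(C_0\cap\{\mathcal A^*G_1,\dots,\mathcal A^*G_p\}^\perp\ne\emptyset\ \big|\ S_0\big).$$

The operator $\mathcal A-\mathcal I$ has rank one and norm $O(\epsilon)$. So the relative entropy of $\mathcal A^*G_i$ with respect to $G_i$ is $O(\epsilon^2)$. By Pinsker's inequality, replacing every $\mathcal A^*G_i$ by $G_i$ changes the last probability by at most $C\epsilon\sqrt p\le C/\omega$. After this replacement it equals $\pi_p(\infty)$. ∎

## 4. Conclusion

Under (A1)–(A3), the least exact penalty parameter grows like $\Lambda/k$ as the number $k\ll n^2/K^2$ of spare measurements decreases. For bounded $k$ it remains random, with an explicit limit law. For data with bounded $K$, this shows how far the choice $\tau\asymp\|M\|_F/\lambda$ of [17] extends. It works until $\Theta(n)$ measurements before the threshold of PCP and no further. No constant multiple of it matches the success probability of PCP for every $p$.

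The same law holds for the augmented $\ell_1$ model of [11], with objective $\|S\|_1+\|S\|_F^2/(2\tau)$. Deleting the two constraints involving $T$ from (3) gives $\phi=\phi_0$ and $s=1/\tau$. The proofs of Theorem 3.2(b) and (c) then apply for every fixed $\rho\in(0,1)$ and bounded $K$, with $\Lambda=2\theta_*^2\|S_0\|_1$. This is relevant when measurements are collected one at a time until recovery occurs, as in [13].

We have not determined the critical parameter when (A3) fails, when $\rho\to0$, or when the measurements are not rotation invariant.
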